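# Learning Decision Trees by Pruning a Universal Tree

Claude

*Autonomous unpublished manuscript*

## 1 Polynomial learnability by elimination

Natarajan [7] extended Valiant's [11] pac model from concepts to functions with many values. In this model Elomaa [6] showed that $m$-ary decision trees of fixed rank can be learned in polynomial time from noise-free examples. The Boolean case is due to Ehrenfeucht and Haussler [5]. We give a simpler, self-contained proof of Elomaa's theorem. It holds for every distribution, and the hypothesis is again a decision tree within the given rank bound.

The proof in [5, 6] rests on a recursive search procedure, FIND. It needs an induction for the correctness of the search, a two-parameter recurrence for its running time, and a separate calculation of the size and number of trees of bounded rank. The usual shortcut is Blum's [1]: write the tree as a decision list and apply Rivest's [9] algorithm. That gives a weaker conclusion, since the list returned need not represent a tree of the given rank. Simon [10] learns trees of bounded rank from equivalence queries. We know that work only from its abstract and cannot exclude that its update rule is related to ours.

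Our learner does not search. It starts from one fixed tree that contains every possible target and deletes nodes until the sample is fitted. One invariant shows that no node of the target is deleted. One number, the size of the starting tree, bounds both the running time and the number of possible outputs. Thus the recursive search, its time recurrence and the enumeration of trees of bounded rank all drop out.

The ingredients have precedents. Learning by elimination goes back to Valiant [11], and the closing union bound is Occam's razor [2]. Our deletion step is a form of the subtree raising used in C4.5 [8]. Universal trees, including ones for bounded rank (Strahler number), are a tool in the theory of parity games [3, 4]. Our starting tree can be viewed as the trials of FIND laid out in advance. The contribution is the proof, not an improved bound.

Let $m\ge2$, $n\ge1$ and $[m]=\{1,\dots,m\}$. In an *$m$-ary decision tree*, each internal node tests one of $x_1,\dots,x_n$ and has one outgoing edge for each value in $[m]$. Each leaf carries a label from $[m]$, so the tree computes a function $[m]^n\to[m]$. A single leaf has *rank* 0. Any other tree has rank $\max(\rho_1,\rho_2+1)$, where $\rho_1\ge\rho_2\ge\dots\ge\rho_m$ are the ranks of its immediate subtrees. This is the recursion of [6], and it amounts to the following.

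> $(\ast)$ A tree that is not a leaf has rank at most $r$ if and only if one of its immediate subtrees has rank at most $r$ and all the others have rank at most $r-1$.

A tree is *reduced* if no path tests a variable twice. Any tree can be reduced in one traversal, by replacing each repeated test with its only reachable subtree. This preserves the function. It does not raise the rank, because the rank formula is monotone and is at least $\rho_1$.

The learner receives $\epsilon,\delta\in(0,1)$ and examples $(x,f(x))$, with the points $x$ drawn independently from an unknown distribution $D$. With probability at least $1-\delta$ it must return a hypothesis $h$ whose *error* $\Pr_{x\sim D}[h(x)\ne f(x)]$ is at most $\epsilon$. Time is measured in the unit-cost model.

**The starting tree.** We work with trees whose leaves are not yet labeled. At each internal node one outgoing edge is designated as the *main* edge, and the others are *side* edges. To *bypass* a node $v$ is to replace the subtree rooted at $v$ by the subtree at the end of its main edge. If several nodes are bypassed, their order is immaterial: what disappears is these nodes and everything below their side edges.

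Let $U_0$ be a leaf. For $r\ge1$, the tree $U_r$ is built around a *spine*, a path of main edges from the root to a leaf.

1. The internal nodes of the spine form $n$ consecutive blocks. Each block has one node for every pair $(i,a)\in[n]\times[m]$. That node tests $x_i$, and its main edge is the one for the value $a$.
2. Every side edge of a spine node leads to its own copy of $U_{r-1}$.

If $U_{r-1}$ has $L$ leaves, then $U_r$ has $1+mn^2(m-1)L\le(mn)^2L$ leaves. Hence $U_r$ has at most
$$N=(mn)^{2r}$$
leaves, and fewer than $N$ internal nodes.

**Lemma 1** *Consider the trees obtained from $U_r$ by bypassing nodes and labeling the leaves.*

*(i) All of them have rank at most $r$.*

*(ii) They include every reduced tree $T$ of rank at most $r$.*

*Proof.* We use induction on $r$. The case $r=0$ is immediate.

(i) Bypassing leaves a spine, possibly shorter, whose side subtrees are obtained from $U_{r-1}$. Apply $(\ast)$ along it from the bottom up.

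(ii) By $(\ast)$, $T$ has a path from the root to a leaf such that every subtree hanging off the path has rank at most $r-1$. The path has at most $n$ internal nodes, since $T$ is reduced. If the $j$th of them tests $x_i$ and the path leaves it by the value $a$, keep the node $(i,a)$ of block $j$. Bypass all other internal nodes of the spine. By induction, the side subtrees of the kept nodes can be turned into those of $T$. ∎

**The algorithm.** Given a sample $S$, call a leaf *mixed* if two examples with different labels reach it. The procedure BYPASS$(S,r)$ is as follows.

1. Start with $H=U_r$.
2. While $H$ has a mixed leaf, find the last side edge on the path from the root to that leaf, and bypass the node where this edge starts. If there is no such edge, fail.
3. Give each leaf the label of the examples that reach it, or 1 if none does. Reduce the tree and return it.

Every iteration removes an internal node, so fewer than $N$ bypasses are made. Any tree returned is consistent with $S$, and by Lemma 1(i) it has rank at most $r$.

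**Lemma 2** *If some tree $T$ of rank at most $r$ is consistent with $S$, then* BYPASS$(S,r)$ *does not fail.*

*Proof.* We may assume that $T$ is reduced. Fix a way of obtaining $T$ from $U_r$, as in Lemma 1(ii), and call the internal nodes that disappear in the process *spare*. Every internal node below a side edge of a spare node is itself spare.

We show that the algorithm always finds a node to bypass, and that this node is spare. Suppose this has been so up to now. Then bypassing the remaining spare nodes of $H$ gives $T$, apart from the leaf labels.

Consider the path in $H$ to a mixed leaf. If it left every spare node on it by the main edge, these bypasses would merely shorten it. Two examples with different labels would then reach the same leaf of $T$, contrary to consistency. So the path takes a side edge at some spare node. Its last side edge is this edge or lies below it, and therefore also starts at a spare node. ∎

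We now have the learnability result.

**Theorem 3** *For each fixed $r$, the functions computed by $m$-ary decision trees of rank at most $r$ are learnable from noise-free examples, under every distribution, in time polynomial in $n$, $m$, $1/\epsilon$ and $\log(1/\delta)$. The hypothesis is a reduced $m$-ary decision tree of rank at most $r$.*

*Proof.* Draw a sample $S$ of size
$$s=\left\lceil\frac1\epsilon\Bigl(N\ln(2m)+\ln\frac1\delta\Bigr)\right\rceil$$
and run BYPASS$(S,r)$. By Lemma 2 it returns a reduced tree of rank at most $r$ that is consistent with $S$. Each of the fewer than $N$ iterations takes time $O(sN)$, even if the whole sample is sent through the tree afresh.

The output is determined by a set of internal nodes of $U_r$ and a labeling of the leaves of $U_r$. So it belongs to a family of at most $2^Nm^N$ trees that does not depend on $S$. A fixed tree with error greater than $\epsilon$ is consistent with $S$ with probability at most $e^{-\epsilon s}$. Hence the output has error greater than $\epsilon$ with probability at most $(2m)^Ne^{-\epsilon s}\le\delta$. ∎

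## 2 Adding refinements

The proof of the theorem is complete. The method of [5, 6] also finds trees of minimum rank, has better polynomial bounds than the crude ones above, and leaves room for heuristics. We check that BYPASS gives up none of these.

**Minimum rank.** BYPASS$(S,r)$ succeeds exactly when some tree of rank at most $r$ is consistent with $S$. Trying $r=0,1,2,\dots$ therefore yields a consistent tree of minimum rank whenever a consistent tree exists, as FINDMIN does in [5, 6].

**Running time.** For $r\ge1$ and a sample of size $s\ge1$, the procedure can be run in total time $O(sN)$. Store each example at the leaf it reaches. When $v$ is bypassed, move only the examples below its side edges, restarting them at the end of its main edge. Number the nodes of $U_r$ in preorder, with side subtrees before the main subtree. An example then always moves to a node with a higher number, so it moves fewer than $2N$ times in all.

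A mixed leaf is detected, and put on a work list, by comparing each arriving label with the first one stored there. Listed leaves that have since been deleted are skipped. The node to bypass for each leaf can be computed in advance, because the side edges above a surviving leaf never change. Finally, each node is deleted at most once. For fixed $m$ and $r$ the total is $O(sn^{2r})$, the order obtained for FIND in [5].

**Sample size.** The smaller sample of [5, 6] suffices for the same algorithm, at the price of counting trees as those papers do. Here is a short form of their count. In a reduced tree of rank at most $r$, let the main edge of each node lead to a subtree of largest rank. Every side edge lowers the rank, so a path from the root has at most $n$ edges, of which at most $r$ are side edges. A leaf is determined by the depths at which its path takes side edges and by the choice among the $m-1$ side edges at each of these depths. The number of leaves is therefore at most
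$$K=\sum_{i=0}^{r}\binom ni(m-1)^i .$$

The tree has fewer than $2K$ nodes and is determined by the preorder list of its variables and labels. So there are at most $(m+n)^{2K}$ such trees. In the proof of Theorem 3 we may thus replace $N\ln(2m)$ by $2K\ln(m+n)$, which is $O(n^r\log n)$ for fixed $m$ and $r$.

**Attribute selection.** Lemmas 1 and 2 hold for every order of the nodes within each block, and for every choice of the mixed leaf in step 2. The count just given covers all reduced trees of rank at most $r$, so these choices may even depend on the sample. Any polynomial-time heuristic, such as an information theoretic ordering of the attributes, can therefore make them without affecting the learning guarantee. We have not tested whether this helps in practice, as [6] reports it does for FINDMIN.
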